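# Inertial CQ Methods of Heavy-Ball Type with Constant Parameters: One, Two and Three Steps Give Complexity $\kappa$, $\kappa^{3/5}$ and $\kappa^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the speed of the inertial CQ method depends on the number of inertial terms when the parameters are constant and the gradient is evaluated at the current iterate, as in Polyak's heavy-ball method. For linearly regular split feasibility problems with known condition number $\kappa$, the best worst-case number of iterations per digit of accuracy has order $\kappa$ with one inertial term, $\kappa^{3/5}$ with two, and $\kappa^{1/2}$ with three or more. The same exponents hold for smooth strongly convex minimization. With two terms, any gain in order requires the second coefficient to tend to $1$. The upper bounds cover composite convex problems with quadratic growth. The lower bounds already hold in dimension at most three, with equal starting points. Without a growth condition, time-varying parameters and equal starting points give last-iterate objective errors $O(t^{-5/3})$ with two terms and $O(t^{-2})$ with three.

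**MSC:** 47J25, 65K05, 90C25, 90C60

**Keywords:** Split feasibility problems; multi-step inertia; heavy-ball method; acceleration; lower bounds

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^k$ and $\mathcal Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be an $m\times k$ matrix. The split feasibility problem (SFP) of Censor and Elfving [5] is to

$$\text{find } x\in\mathcal C\ \text{ with }\ Ax\in\mathcal Q. \tag{1.1}$$

When its solution set $\Omega$ is nonempty, $\Omega$ consists of the minimizers over $\mathcal C$ of $F(x)=\frac12\operatorname{dist}^2(Ax,\mathcal Q)$. The gradient $\nabla F=A^T(I-P_{\mathcal Q})A$ has Lipschitz constant $L=\|A\|^2$, and Byrne's CQ method [4] is the iteration $x_{t+1}=P_{\mathcal C}(x_t-\eta\nabla F(x_t))$. We call the problem *linearly regular* if $F\ge\frac\mu2\operatorname{dist}^2(\cdot,\Omega)$ on $\mathcal C$ for some $\mu>0$. With $\eta=1/L$, the CQ method then gains a digit of accuracy every $O(\kappa)$ iterations, where $\kappa=L/\mu$.

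A common response to this slow rate is inertia, which originates in Polyak's heavy-ball method [19]. Dang, Sun and Xu [7] added one inertial term to the CQ method. Adamu, Ogwo, Okeke and Zinsou [1] used two, together with the step size of López et al. [14].

**Algorithm 1.** Two-step inertial CQ method of [1]

$$w_t=x_t+\theta(x_t-x_{t-1})+\delta(x_{t-1}-x_{t-2}),\qquad x_{t+1}=P_{\mathcal C}\Big(w_t-\frac{\sigma F(w_t)}{\|\nabla F(w_t)\|^2}\nabla F(w_t)\Big).$$

Their theorems assert convergence and an $O(1/t)$ bound on the smallest squared residual, in a parameter region with $\theta<\frac12$ and $\delta\le0$. Their motivation is Polyak's suggestion [20] that more steps may give more speed, but their evidence for a speed-up is numerical. This leaves a basic question: *can a further inertial term improve the order of complexity, and by how much?*

**Remark 1.1.** The answer depends on where the gradient is evaluated. If it is evaluated at the extrapolated point and the step is $1/L$, one inertial term already gives the optimal order [3, 16, 17]. Further terms can then affect only constants. We therefore study Polyak's form, in which the gradient is evaluated at the feasible point $x_t$:

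$$x_{t+1}=P_{\mathcal C}\Big(x_t+\sum_{j=1}^s\theta_j(x_{t+1-j}-x_{t-j})-\eta\nabla F(x_t)\Big). \tag{1.2}$$

Our results concern (1.2), not Algorithm 1. For $s=1$, (1.2) is the scheme of Moudafi and Oliny [15]. For general $s$, it belongs to the family studied by Liang, Fadili and Peyré [13].

**Remark 1.2.** The case $s=1$ is well understood. The heavy-ball method has complexity $\sqrt\kappa$ on quadratics [19], but with Polyak's tuning it can cycle on other strongly convex functions [12]. Goujaud, Taylor and Dieuleveut [9] proved that no constant tuning improves on the order $\kappa$. Recent work treats the optimal constant [10], dimension one [8] and other discretizations [18]. Acceleration can be restored by moving the evaluation point [16] or by using the previous gradient [23]. To our knowledge, further inertial terms alone were not known to improve the order $\kappa$.

Our contributions are as follows.

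- For constant parameters tuned to $L$ and $\mu$, we determine the worst-case complexity of (1.2) on linearly regular problems for every $s$, up to absolute constants (Theorem 4.8). The same table holds for smooth strongly convex minimization.

| Inertial terms | $s\le1$ | $s=2$ with $\theta_2\le0$ | $s=2$ | $s\ge3$ |
|---|---|---|---|---|
| Iterations per digit | $\Theta(\kappa)$ | $\Theta(\kappa)$ | $\Theta(\kappa^{3/5})$ | $\Theta(\kappa^{1/2})$ |

- The upper bounds use explicit parameters. They allow any projection or convex proximal step and do not require a unique solution (Theorem 4.3).
- The two-step lower bound covers all real inertial coefficients and all positive step sizes. It uses consistent SFPs in dimension at most three, with equal starting points (Theorem 4.7).
- With time-varying parameters and equal starting points in $\mathcal C$, every consistent SFP satisfies $F(x_t)=O(t^{-5/3})$ for $s=2$ and $F(x_t)=O(t^{-2})$ for $s=3$ (Theorem 4.4).

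Section 2 collects definitions and the key inequality. Section 3 states the method, and Section 4 proves the upper and lower bounds. Section 5 contains applications and a sensitivity analysis, and Section 6 concludes.

## 2. Preliminaries

We work with the more general problem

$$\min_{x\in\mathbb R^k}\ f(x)+g(x). \tag{2.1}$$

Here $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and the set $\Omega$ of minimizers is nonempty. Put $\Phi=f+g-\min(f+g)$. In (1.2), $P_{\mathcal C}$ is replaced by $\operatorname{prox}_{\eta g}$. The SFP is the case where $f=F$ and $g$ is the indicator function of $\mathcal C$.

**Definition 2.1.** Let $\kappa=L/\mu\ge2$.

(i) $\mathcal P_\kappa$ is the class of problems (2.1), in any dimension, with $\Phi\ge\frac\mu2\operatorname{dist}^2(\cdot,\Omega)$.

(ii) $\mathcal S_\kappa\subset\mathcal P_\kappa$ is the class of consistent SFPs with $k\le3$, $\mathcal C=\mathbb R^k$, $\|A\|^2\le L$ and $\mu$-strongly convex $F$.

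(iii) A run starts *from rest* if all its starting points are equal.

(iv) For fixed $(\theta_1,\dots,\theta_s,\eta)$ with $\eta>0$, let $\bar\rho$ be the supremum of $\limsup_t\operatorname{dist}(x_t,\Omega)^{1/t}$ over $\mathcal P_\kappa$ and all starting points in $\operatorname{dom}g$. Let $\rho$ be the same supremum over $\mathcal S_\kappa$ and runs from rest.

The worst-case rate over linearly regular SFPs lies between $\rho$ and $\bar\rho$. So does the worst-case rate over smooth strongly convex functions.

In all proofs we divide the objective by $L$, so that $L=1$, $\mu=1/\kappa$ and the step is $h=\eta L$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. Write

$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

**Lemma 2.2** ([17, Theorem 2.1.5])**.** *If $L=1$, then $\frac12\|\nabla f(x)-\nabla f(y)\|^2\le D(x,y)\le\frac12\|x-y\|^2$.*

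The upper bounds rest on the following consequence.

**Lemma 2.3.** *If $L=1$, then for all $x,y,z$ and all $\varepsilon\ge0$,*

$$D(z,x)\ge(1+\varepsilon)D(x,y)-\tfrac14\|(1+\varepsilon)(x-y)-(y-z)\|^2.$$

*Proof.* Let $G=\nabla f(x)-\nabla f(y)$ and $u=(1+\varepsilon)(x-y)-(y-z)$. By definition,

$$D(z,x)=D(z,y)+D(y,x)+\langle G,y-z\rangle,\qquad D(x,y)=\langle G,x-y\rangle-D(y,x).$$

Hence, by Lemma 2.2,

$$D(z,x)-(1+\varepsilon)D(x,y)\ge2D(y,x)-\langle G,u\rangle\ge\|G\|^2-\langle G,u\rangle\ge-\tfrac14\|u\|^2.\qquad∎$$

## 3. Proposed Method

**Assumption 3.1.** *The sequence $(h_t)$ is nonincreasing, $0<h_t\le\frac1{32}$ and $0<\gamma_t\le h_t/8$. Moreover, one of the following holds for all $t$.*

(a) *Two steps: $(\theta_{t,1},\theta_{t,2},\theta_{t,3})=(2h_t-\gamma_t,\ 1-2h_t,\ 0)$ and $\gamma_t\ge64h_t^3$.*

(b) *Three steps: $(\theta_{t,1},\theta_{t,2},\theta_{t,3})=(-\gamma_t,\ \frac12,\ \frac12)$, $h_t=\frac1{32}$ and $\gamma_t\le2\gamma_{t+1}$.*

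**Remark 3.2.** The following constant choices are admissible:

$$\text{(a)}\quad h=\frac{\kappa^{-1/5}}{32},\quad \gamma=\frac{\kappa^{-3/5}}{512};\qquad\qquad\text{(b)}\quad h=\frac1{32},\quad \gamma=\frac{\kappa^{-1/2}}{256}. \tag{3.1}$$

The numerical constants keep the proofs short and are not tuned for practice.

**Algorithm 2.** Two- and three-step inertial CQ method of heavy-ball type

**Initialization:** Take $x_{-3},x_{-2},x_{-1},x_0\in\operatorname{dom}g$ and parameters as in Assumption 3.1. For $t=0,1,\dots$ perform the following steps.

**Step 1:** Form $w_t=x_t+\sum_{j=1}^3\theta_{t,j}(x_{t+1-j}-x_{t-j})$.

**Step 2:** With $\eta_t=h_t/L$, set

$$x_{t+1}=\operatorname{prox}_{\eta_tg}\big(w_t-\eta_t\nabla f(x_t)\big).$$

For the SFP this reads $x_{t+1}=P_{\mathcal C}\big(w_t-\eta_tA^T(I-P_{\mathcal Q})Ax_t\big)$.

**Remark 3.3.** The number $\gamma_t=1-\sum_j\theta_{t,j}$ acts as friction. The usual analysis compares $x_{t+1}$ with $x_t$ and absorbs the error $D(x_{t+1},x_t)$ into the friction. This needs $\gamma\gtrsim h$ and gives no acceleration. We compare $x_{t+1}$ with $x_{t-2}$, so that the error telescopes by Lemma 2.3. With two steps, what remains needs only $\gamma\gtrsim h^3$. With three steps, it needs no friction.

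## 4. Convergence Analysis

### 4.1. Upper bounds

We use the notation

$$v_t=x_t-x_{t-1},\qquad a_t=v_t-v_{t-1},\qquad W_t=v_t+v_{t-1}+v_{t-2},\qquad p_t=x_{t+1}-w_t,$$

$$\Phi_t=\Phi(x_t),\qquad D_t=D(x_t,x_{t-1}),\qquad V_t=\sum_{j=0}^3\|v_{t-j}\|^2,\qquad T_t=\|v_t\|^2+\langle v_t,v_{t-1}\rangle+\|v_{t-1}\|^2.$$

Then $D_t\le\frac12\|v_t\|^2$, $T_t\ge\frac12(\|v_t\|^2+\|v_{t-1}\|^2)$, and

$$\langle v_{t+1}-v_{t-1},W_{t+1}\rangle=T_{t+1}-T_t. \tag{4.1}$$

**Lemma 4.1.** *For every $t\ge0$ and $x\in\operatorname{dom}g$,*

$$h_t\big[\Phi_{t+1}-\Phi(x)-D_{t+1}+D(x,x_t)\big]+\langle p_t,x_{t+1}-x\rangle\le0. \tag{4.2}$$

*For $\varepsilon\ge0$, put $P_t^\varepsilon=(1+\varepsilon)(\Phi_t-D_t)+\Phi_{t-1}+\Phi_{t-2}$. Then*

$$h_t(P^\varepsilon_{t+1}-P^\varepsilon_t)+\langle p_t,W_{t+1}+\varepsilon v_{t+1}\rangle\le\frac{h_t}4\|a_t+\varepsilon v_t\|^2. \tag{4.3}$$

*Proof.* Step 2 means that

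$$-p_t/h_t-\nabla f(x_t)\in\partial g(x_{t+1}). \tag{4.4}$$

Add the corresponding subgradient inequality to the identity

$$f(x_{t+1})-f(x)=\langle\nabla f(x_t),x_{t+1}-x\rangle+D_{t+1}-D(x,x_t).$$

This gives (4.2). Next add (4.2) at $x=x_{t-2}$ to $\varepsilon$ times (4.2) at $x=x_t$. Lemma 2.3 gives $D(x_{t-2},x_t)\ge(1+\varepsilon)D_t-\frac14\|a_t+\varepsilon v_t\|^2$, and (4.3) follows. ∎

**Lemma 4.2.** *Under Assumption 3.1 there are numbers $E_t$, $t\ge1$, such that*

$$E_{t+1}\le E_t-\gamma_t\|v_t\|^2, \tag{4.5}$$

$$h_t\Phi_t+\tfrac18\|v_t\|^2\le E_t\le K\big[h_t(\Phi_t+\Phi_{t-1}+\Phi_{t-2})+V_t\big]. \tag{4.6}$$

*For a run from rest, $E_1\le Kh_0\Phi_0$.*

*Proof.* **Case (a).** Write $h=h_t$, $\gamma=\gamma_t$, $a=a_t$ and $b=v_{t+1}-v_{t-1}$, and take $\varepsilon=8h\le\frac14$. Then $p_t=b-2ha+\gamma v_t$. The vector $M=W_{t+1}+\varepsilon v_{t+1}$ has the two expressions

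$$M=\tfrac{3+\varepsilon}2(v_t+v_{t-1})+(1+\varepsilon)\big(b-\tfrac a2\big)=(3+\varepsilon)v_t-(2+\varepsilon)a+(1+\varepsilon)b.$$

By (4.1),

$$\langle b,M\rangle=T_{t+1}-T_t+4h\big(\|v_{t+1}\|^2-\|v_{t-1}\|^2+\|b\|^2\big).$$

The first expression for $M$ and the inequality $2\langle a,b\rangle\le\frac13\|a\|^2+3\|b\|^2$ give

$$-2h\langle a,M\rangle\ge-h(3+8h)\big(\|v_t\|^2-\|v_{t-1}\|^2\big)+\tfrac23h\|a\|^2-\tfrac{15}4h\|b\|^2.$$

The second expression gives

$$\langle v_t,M\rangle\ge\tfrac32\|v_t\|^2-\tfrac98\|a\|^2-\tfrac58\|b\|^2.$$

The right side of (4.3) is at most $\frac h2\|a\|^2+32h^3\|v_t\|^2$. Define

$$\mathcal E_t(h)=hP_t^{8h}+T_t+4h\|v_t\|^2+h(1-8h)\|v_{t-1}\|^2.$$

Inserting the preceding estimates in (4.3) yields

$$\mathcal E_{t+1}(h)-\mathcal E_t(h)\le-\Big(\frac h6-\frac{9\gamma}8\Big)\|a\|^2-\Big(\frac h4-\frac{5\gamma}8\Big)\|b\|^2-\Big(\frac{3\gamma}2-32h^3\Big)\|v_t\|^2.$$

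Since $64h^3\le\gamma\le h/8$, the right side is at most $-\gamma\|v_t\|^2$.

For fixed iterates, $\mathcal E_t(h)$ is nondecreasing in $h\in[0,\frac1{32}]$, because $4\|v_t\|^2\ge(1+16h)D_t$ and $1-16h\ge0$. Hence $E_t=\mathcal E_t(h_t)$ satisfies (4.5). The bounds (4.6) follow from those on $D_t$ and $T_t$.

**Case (b).** Put $h=\frac1{32}$, $\gamma=\gamma_t\le\frac1{256}$ and $e_t=v_t-v_{t-3}=W_t-W_{t-1}$. Then

$$p_t=\tfrac12(v_{t+1}-v_{t-1})+\tfrac12e_{t+1}+\gamma v_t,\qquad W_{t+1}=3v_t+a_{t+1}-a_t.$$

Let $X_t=hP_t^0+\frac12T_t+\frac14\|W_t\|^2$. We use (4.3) with $\varepsilon=0$, (4.1), and the identity $2\langle e_{t+1},W_{t+1}\rangle=\|W_{t+1}\|^2-\|W_t\|^2+\|e_{t+1}\|^2$. They give

$$X_{t+1}-X_t\le-\tfrac14\|e_{t+1}\|^2+\tfrac h4\|a_t\|^2-\gamma\big(2\|v_t\|^2-\tfrac12\|a_t\|^2-\tfrac12\|a_{t+1}\|^2\big). \tag{4.7}$$

A second inequality is needed to control $a_t$. Let $G=\nabla f(x_t)-\nabla f(x_{t-1})$, so that $\langle G,v_t\rangle\ge\|G\|^2$ by Lemma 2.2. For $t\ge1$, (4.4) and the monotonicity of $\partial g$ give

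$$\langle p_t-p_{t-1},v_{t+1}\rangle\le-h\langle G,v_t+a_{t+1}\rangle\le\tfrac h4\|a_{t+1}\|^2.$$

Thus $Y_t=\langle p_{t-1},v_t\rangle$ satisfies $Y_{t+1}-Y_t\le\frac h4\|a_{t+1}\|^2+\langle p_{t-1},a_{t+1}\rangle$. Now

$$p_{t-1}=\tfrac12(e_{t+1}+e_t-a_{t+1})+\gamma_{t-1}(v_t-a_t).$$

Using $\frac12\langle e,a\rangle\le\frac12\|e\|^2+\frac18\|a\|^2$ and $\gamma_{t-1}\le2\gamma$, we obtain

$$Y_{t+1}-Y_t\le-\tfrac{1-h}4\|a_{t+1}\|^2+\tfrac12\|e_{t+1}\|^2+\tfrac12\|e_t\|^2+\gamma\big(\|v_t\|^2+\|a_t\|^2+2\|a_{t+1}\|^2\big). \tag{4.8}$$

Set $E_t=X_t+\frac14Y_t+\frac18\|e_t\|^2+\frac1{32}\|a_t\|^2$. Adding one quarter of (4.8) to (4.7) gives

$$E_{t+1}-E_t\le-\Big(\frac1{32}-\frac h4-\frac{3\gamma}4\Big)\|a_t\|^2-\Big(\frac1{32}-\frac h{16}-\gamma\Big)\|a_{t+1}\|^2-\frac{7\gamma}4\|v_t\|^2.$$

This proves (4.5). The upper bound in (4.6) is immediate. For the lower bound, write

$$p_{t-1}=v_t+(\tfrac12+\gamma_{t-1})v_{t-1}-\tfrac12W_t+\tfrac12e_t.$$

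It follows that $Y_t\ge-\frac12\|v_{t-1}\|^2-\frac14\|W_t\|^2-\frac14\|e_t\|^2$. Therefore $E_t\ge h\Phi_t+(\frac14-\frac1{64})\|v_t\|^2$.

**Runs from rest.** In both cases $p_0=v_1$. Hence (4.2) at $x=x_0$ gives $h_0\Phi_1+(1-\frac{h_0}2)\|v_1\|^2\le h_0\Phi_0$. Now (4.6) gives $E_1\le Kh_0\Phi_0$. ∎

The next two proofs use the following case of (4.2):

$$\langle p_t,x_{t+1}-x^*\rangle\le-h_t\Phi_{t+1}+\|v_{t+1}\|^2\qquad(x^*\in\Omega). \tag{4.9}$$

They also use the momentum

$$m_t=v_t+(\theta_{t,2}+\theta_{t,3})v_{t-1}+\theta_{t,3}v_{t-2}.$$

The squared norms of $p_t$, $m_t$ and $m_{t+1}$ are at most $KV_{t+1}$.

**Theorem 4.3.** *Consider a problem in $\mathcal P_\kappa$. Let Assumption 3.1 hold with constant $h$ and $\gamma$, and put*

$$\Lambda=\frac1\gamma+\frac{\gamma\kappa}h.$$

*Then Algorithm 2 converges to a point of $\Omega$, and $\Phi(x_t)=O(e^{-ct/\Lambda})$. For a run from rest,*

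$$\Phi(x_t)\le Ke^{-ct/\Lambda}\,\Phi(x_0)\qquad(t\ge0).$$

*The choices (3.1) give $\Lambda\le513\,\kappa^{3/5}$ with two steps and $\Lambda\le257\,\kappa^{1/2}$ with three.*

*Proof.* We have $p_t=m_{t+1}-m_t+\gamma v_t$. Hence $z_t=x_{t-1}+m_t/\gamma$ satisfies $z_{t+1}-z_t=p_t/\gamma$. For $x^*=P_\Omega z_t$,

$$\frac\gamma2\big(\|z_{t+1}-x^*\|^2-\|z_t-x^*\|^2\big)=\langle p_t,x_{t+1}-x^*\rangle+\Big\langle p_t,\frac{m_t+m_{t+1}}{2\gamma}-v_{t+1}-\frac{v_t}2\Big\rangle.$$

Also $\langle p_t,m_t+m_{t+1}\rangle=\|m_{t+1}\|^2-\|m_t\|^2+\gamma\langle v_t,m_t+m_{t+1}\rangle$. Define

$$J_t=\frac\gamma2\operatorname{dist}^2(z_t,\Omega)-\frac{\|m_t\|^2}{2\gamma}.$$

By (4.9),

$$J_{t+1}-J_t\le-h\Phi_{t+1}+KV_{t+1}. \tag{4.10}$$

Fix $n\ge1$. Lemma 4.2 gives $\sum_{t\ge n}\|v_t\|^2\le E_n/\gamma$. For $t\ge n+2$ it also gives $\|m_t\|^2\le KE_n$, and so $J_t\ge-KE_n/\gamma$. Quadratic growth yields

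$$J_{n+2}\le\gamma\operatorname{dist}^2(x_{n+1},\Omega)+\frac{\|m_{n+2}\|^2}{2\gamma}\le2\gamma\kappa\Phi_{n+1}+\frac{KE_n}\gamma\le K\Lambda E_n.$$

Summing (4.10) over $t\ge n+2$, we find $h\sum_{t\ge n+3}\Phi_t\le K\Lambda E_n$. Then (4.6) gives

$$\sum_{t\ge n+5}E_t\le K\Lambda E_n.$$

Since $(E_t)$ is nonincreasing and $\Lambda\ge1$, it is at least halved every $\lceil K\Lambda\rceil$ iterations. Thus $E_t\le Ke^{-ct/\Lambda}E_1$, and both estimates follow from Lemma 4.2. Finally, $\|v_t\|$ decays geometrically and $\operatorname{dist}(x_t,\Omega)\to0$, so $(x_t)$ converges to a point of $\Omega$. ∎

**Theorem 4.4.** *There is an absolute constant $\alpha_0\ge8$ with the following property. Let $\alpha\ge\alpha_0$ and $\tau_t=t+512\alpha$. Take $h_t=\frac14(\alpha/\tau_t)^{1/3}$ in case (a) and $h_t=\frac1{32}$ in case (b), and put*

$$\gamma_t=\alpha/\tau_t+2(h_t-h_{t+1}).$$

*Then, for every problem (2.1), every run of Algorithm 2 from rest and all $t\ge1$,*

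$$\Phi(x_t)\le K_\alpha\big(\Phi(x_0)+L\operatorname{dist}^2(x_0,\Omega)\big)\cdot\begin{cases}t^{-5/3}&\text{in case (a)},\\ t^{-2}&\text{in case (b)},\end{cases}$$

*where $K_\alpha$ depends only on $\alpha$.*

*Proof.* We weight the energy by $\tau_t^2$, as in Su, Boyd and Candès [21]. Assumption 3.1 is clear in case (b). In case (a) it follows from $h_0=\frac1{32}$, $\alpha/\tau_t=64h_t^3\le h_t/16$ and $0\le h_t-h_{t+1}\le h_t/(3\tau_t)$. Below, $K$ does not depend on $\alpha$.

Translate so that $P_\Omega x_0=0$, and put $\psi_t=\frac12\|x_t\|^2$. The choice of $\gamma_t$ gives $p_t=m_{t+1}-m_t+(\alpha/\tau_t)v_t$. Therefore

$$\tau_t\langle p_t,x_{t+1}\rangle=\tau_t\langle m_{t+1},x_{t+1}\rangle-\tau_{t-1}\langle m_t,x_t\rangle-\langle m_t,x_t\rangle-\tau_t\langle m_t,v_{t+1}\rangle+\alpha\langle v_t,x_{t+1}\rangle.$$

For $j=0,1,2$, both $\langle v_{t-j},x_t\rangle$ and $\langle v_{t-j},x_{t+1}\rangle$ differ from $\psi_{t-j}-\psi_{t-j-1}$ by at most $KV_{t+1}$. Define

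$$J_t=\tau_{t-1}\langle m_t,x_t\rangle+(\alpha-1)\psi_{t-1}-(\theta_{t,2}+\theta_{t,3})\psi_{t-2}-\theta_{t,3}\psi_{t-3}.$$

Here $\theta_{t,2}$ is nondecreasing, $\theta_{t,3}$ is constant and $\alpha\le\tau_t$. So (4.9) gives

$$J_{t+1}-J_t\le-\tau_th_t\Phi_{t+1}+K\tau_tV_{t+1}. \tag{4.11}$$

Put $S_n=\sum_{t=1}^n\tau_t\|v_t\|^2$ and $M_n=\max_{1\le t\le n}\tau_t^2E_t$. We have $J_0\le\alpha\psi_0$. Both $\psi_{n-2}$ and $\psi_{n-3}$ are at most $2\psi_{n-1}+KV_n$. Since $\alpha\ge8$,

$$J_n\ge\tau_{n-1}\langle m_n,x_{n-1}\rangle+\tfrac\alpha4\|x_{n-1}\|^2-K\tau_nV_n\ge-\frac{K\tau_n^2V_n}\alpha\ge-\frac{KM_n}\alpha.$$

Sum (4.11) over $0\le t<n$. Using (4.6), the monotonicity of $h_t$ and $\tau_{t+3}\le2\tau_t$, we get

$$\sum_{t=1}^n\tau_tE_t\le K\big(\alpha\Phi_0+\alpha\psi_0+S_n+M_n/\alpha\big).$$

On the other hand, (4.5) gives $\tau_{t+1}^2E_{t+1}\le\tau_t^2E_t+3\tau_tE_t-\alpha\tau_t\|v_t\|^2$. Summing this inequality yields

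$$\tau_{n+1}^2E_{n+1}+\alpha S_n\le K_\alpha(\Phi_0+\psi_0)+KS_n+KM_n/\alpha.$$

Take $\alpha_0=\max\{8,2K\}$ with this last $K$. Induction then gives $M_n\le2K_\alpha(\Phi_0+\psi_0)$ for all $n$. The result follows from $\Phi_t\le M_t/(h_t\tau_t^2)$. ∎

### 4.2. Lower bounds

From now on the parameters of (1.2) are arbitrary constants with $h>0$. When $s=2$ we write

$$\theta=\theta_1,\qquad\delta=\theta_2,\qquad d=1-\delta,\qquad\gamma=1-\theta-\delta,\qquad r=1-\rho.$$

**Lemma 4.5.** *Suppose $\rho<1$, and let $N(\xi)=1-\sum_{j=1}^s\theta_j\xi^j$. For every $\lambda\in[\mu,1]$, the polynomial $(1-\xi)N(\xi)+h\lambda\xi$ has no zero in $|\xi|<1/\rho$. If $s=2$, then $0<d<2$ and*

$$\text{(i)}\ -\frac{h\mu}2<\gamma\le\frac{3h\mu}r,\qquad\text{(ii)}\ (2-d)r^2\le3h\mu,$$

$$\text{(iii)}\ h(1-\mu)<4d,\qquad\text{(iv)}\ (2-d)\gamma>(d-1)h.$$

*Proof.* The scalar problem $A=\sqrt\lambda$, $\mathcal Q=\{0\}$ belongs to $\mathcal S_\kappa$. Let $\pi_t(\lambda)$ be its run from rest at $1$. The recursion gives

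$$\sum_{t\ge0}\pi_t(\lambda)\xi^t=\frac{N(\xi)}{(1-\xi)N(\xi)+h\lambda\xi}.$$

The numerator and denominator have no common zero, and the radius of convergence is at least $1/\rho$. This proves the first claim.

For $s=2$, it follows that the roots $z_1,z_2,z_3$ of

$$\chi_\lambda(z)=z^3-(1+\theta-h\lambda)z^2+(\theta-\delta)z+\delta$$

have modulus at most $1-r$. In particular $|\delta|<1$.

For $\lambda=\mu$, evaluating $\chi_\mu'/\chi_\mu$ and $\chi_\mu''/(2\chi_\mu)$ at $1$ gives

$$\frac{\gamma+2h\mu}{h\mu}=\sum_i\frac1{1-z_i},\qquad\frac{2-d+\gamma+h\mu}{h\mu}=\sum_{i<j}\frac1{(1-z_i)(1-z_j)}.$$

Each $1/(1-z_i)$ has real part greater than $\frac12$ and modulus at most $1/r$. This proves (i) and then (ii).

For $\lambda=1$, we have $0>\chi_1(-1)=h-4d+2\gamma$. Together with (i), this gives (iii). Finally, Vieta's formulas give $0<\prod_{i<j}(1-z_iz_j)=(1+\delta)\gamma+\delta h$, which is (iv). ∎

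We next look for a cycle on a regular polygon, an idea due to Goujaud, Taylor and Dieuleveut [9] for $s=1$. Identify $\mathbb R^2$ with $\mathbb C$. For $\zeta=e^{i\omega}$, the sequence $\zeta^t$ satisfies the unconstrained two-step recursion with gradients $\lambda\zeta^t$, where

$$h\lambda=-(1-\zeta^{-1})(\zeta-\theta-\delta\zeta^{-1}).\qquad\text{Put }\ \nu=\frac{\lambda-\mu}{1-\mu}. \tag{4.12}$$

**Lemma 4.6.** *Let $s=2$, $\rho<1$, $d\le\frac54$ and $r\ge4\cdot10^4\mu/d^2$. Then there is a root of unity $\zeta\ne1$ such that*

$$\operatorname{Re}\big[\bar\nu(1-\nu)(1-\zeta^j)\big]>0\qquad\text{whenever }\zeta^j\ne1. \tag{4.13}$$

*Proof.* Let $H=h(1-\mu)\ge h/2$, $\omega=2\pi/n$ and $\beta=1-\cos\omega$. Lemma 4.5(iii) gives $Hd/250<\frac1{40}$. Doubling $n$ divides $\beta$ by at most $4$, so we can choose $n$ with

$$Hd/1000\le\beta<Hd/250.$$

Then $h\mu\le h\mu/r\le hd^2/(4\cdot10^4)\le d\beta/20\le\beta/16$. By Lemma 4.5(i), $|\gamma|\le3d\beta/20$.

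The left side of (4.13) equals

$$(1-\cos j\omega)\big(\operatorname{Re}\nu-|\nu|^2-\operatorname{Im}\nu\,\cot(j\omega/2)\big),$$

and $|\cot(j\omega/2)|\le\cot(\omega/2)$. It therefore suffices to show that both numbers

$$R_\pm=H\big(\operatorname{Re}\nu\pm\operatorname{Im}\nu\,\cot(\omega/2)\big)$$

exceed $H|\nu|^2$.

We have $H\nu=h\lambda-h\mu$ and

$$h\lambda=-(\beta+i\sin\omega)\big(\gamma-d\beta+i(2-d)\sin\omega\big).$$

Since $\sin^2\omega=\beta(2-\beta)$ and $\sin\omega\cot(\omega/2)=2-\beta$, expansion gives

$$R_+=2d\beta-2\gamma-h\mu\ge d\beta,$$

$$R_-=d\beta^2+\beta(2-\beta)(4-3d)+2(1-\beta)\gamma-h\mu\ge\frac\beta4-2h\mu\ge\frac\beta8\ge\frac{d\beta}{10}.$$

Moreover,

$$|h\lambda|^2=2\beta\big[(\gamma-d\beta)^2+(2-d)^2\sin^2\omega\big]\le2\beta(\beta+8\beta)=18\beta^2.$$

Hence $|H\nu|\le5\beta$, and $H|\nu|^2\le25\beta^2/H<d\beta/10$. ∎

**Theorem 4.7.** *Let $s=2$, $\kappa\ge2$, $\theta,\delta\in\mathbb R$ and $\eta>0$. If $\rho<1$, then $|\delta|<1$ and*

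$$1-\rho\le\frac{4\cdot10^4}{\kappa(1-\delta)^2}. \tag{4.14}$$

*If also $\delta\ge0$, then*

$$(1-\rho)^2\le\frac{24(1-\delta)}\kappa. \tag{4.15}$$

*Consequently, $\rho\ge1-600\,\kappa^{-3/5}$ for every choice of the parameters.*

*Proof.* If $d>\frac54$, parts (i) and (iv) of Lemma 4.5 give $h/3<\gamma\le3h\mu/r$. Thus $r<9\mu$, and (4.14) holds.

Now let $d\le\frac54$ and suppose that (4.14) fails. Take $\zeta$ and $\nu$ from Lemma 4.6. We construct a run from rest, on a problem in $\mathcal S_\kappa$, that does not converge. We use the fact that a point $q$ of a closed convex set is the projection of $z$ exactly when $\langle z-q,q-q'\rangle\ge0$ for all $q'$ in the set.

*Step 1: a planar sequence.* Start from rest at $y_0=0$, and run the recursion with the gradient at time $t$ replaced by

$$y_t-(1-\mu)(1-\nu)\zeta^t.$$

By (4.12), $\zeta^t$ solves the same linear recursion. All roots of $\chi_1$ lie in the open unit disc, so $y_t-\zeta^t\to0$. The numbers

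$$S_{ij}=\big\langle y_i-(1-\nu)\zeta^i,\ (1-\nu)(\zeta^i-\zeta^j)\big\rangle\qquad(i,j\ge0)$$

are bounded, and they vanish when $\zeta^i=\zeta^j$. As $i\to\infty$, they differ from $\operatorname{Re}[\bar\nu(1-\nu)(1-\zeta^{j-i})]$ by $o(1)$, uniformly in $j$. By (4.13), there is $i_0$ such that $S_{ij}\ge0$ for all $i\ge i_0$ and all $j$.

*Step 2: a third coordinate for the indices $i<i_0$.* The polynomial $\pi_t(\lambda)$ has degree exactly $t$. We may therefore fix $\lambda_0\in(\mu,1)$ for which the numbers $\pi_t(\lambda_0)$ are nonzero and pairwise distinct. They tend to $0$.

Let $\ell=(\sqrt{\lambda_0-\mu},0)\in\mathbb R^2$, and let $\mathcal B$ be the closed unit disc centred at $(0,1)$. The scalar problem with operator $u\mapsto(u\ell,\sqrt\mu\,u)$ and target $\mathcal B\times\{0\}$ belongs to $\mathcal S_\kappa$. Let $(u_t)$ be its run from rest at $u_0$, and put $b_t=P_{\mathcal B}(u_t\ell)$. Since $\rho<1$, we have $u_t\to0$ and $b_t\to0$.

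The gradient at $u_t$ is $\lambda_0u_t-\langle\ell,b_t\rangle$, and $|\langle\ell,b_t\rangle|\le1$. The roots of $\chi_{\lambda_0}$ lie in the open unit disc, so $u_t-\pi_t(\lambda_0)u_0$ is bounded uniformly in $t$ and $u_0$. For sufficiently large $u_0$, it follows that

$$|u_i|\ge1\quad\text{and}\quad|u_i-u_j|\ge1\qquad(i<i_0,\ j\ne i).$$

Put $S'_{ij}=\langle u_i\ell-b_i,b_i-b_j\rangle$, which is nonnegative for all $i,j$. Fix $i<i_0$. Then $u_i\ell\notin\mathcal B$, the disc is strictly convex, and $u\mapsto P_{\mathcal B}(u\ell)$ is injective. Hence the continuous function $u\mapsto\langle u_i\ell-b_i,b_i-P_{\mathcal B}(u\ell)\rangle$ is positive for $u\ne u_i$. By compactness, $\inf_{j\ne i}S'_{ij}>0$. So there is $\varepsilon>0$ with

$$\varepsilon^2(1-\mu)S_{ij}+S'_{ij}\ge0\qquad\text{for all }i,j. \tag{4.16}$$

*Step 3: the problem in $\mathbb R^3$.* Define

$$B(y,u)=\big(\sqrt{1-\mu}\,y,\ u\ell\big),\qquad x_t=(\varepsilon y_t,u_t),\qquad q_t=\big(\varepsilon\sqrt{1-\mu}\,(1-\nu)\zeta^t,\ b_t\big).$$

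Let $\mathcal Q'$ be the closed convex hull of the $q_t$. Take $Ax=(Bx,\sqrt\mu\,x)$, $\mathcal C=\mathbb R^3$ and $\mathcal Q=\mathcal Q'\times\{0\}$. Then $\|A\|=1$ and

$$F(x)=\tfrac12\operatorname{dist}^2(Bx,\mathcal Q')+\tfrac\mu2\|x\|^2.$$

The averages of $q_t$ over successive periods of $\zeta^t$ tend to $0$, so $0\in\mathcal Q'$. The problem therefore belongs to $\mathcal S_\kappa$, and $\Omega=\{0\}$.

Inequality (4.16) says that $\langle Bx_i-q_i,q_i-q_j\rangle\ge0$ for all $i,j$. Thus $P_{\mathcal Q'}(Bx_t)=q_t$, and

$$\nabla F(x_t)=\Big(\varepsilon\big[y_t-(1-\mu)(1-\nu)\zeta^t\big],\ \lambda_0u_t-\langle\ell,b_t\rangle\Big).$$

So $(x_t)$ is a run of (1.2) from rest. But $\|x_t\|\to\varepsilon>0$, which contradicts $\rho<1$. This proves (4.14).

*Step 4: the exponent.* If $\delta\ge0$, then $d\le1$, and parts (ii) and (iii) of Lemma 4.5 give $r^2\le3h\mu\le24d\mu$. This is (4.15). Multiplying its square by (4.14) eliminates $d$:

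$$r^5\le576\cdot4\cdot10^4\,\mu^3,\qquad\text{so}\qquad r\le30\mu^{3/5}.$$

If $\delta<0$, then $r\le\min\{1,4\cdot10^4\mu\}\le(4\cdot10^4\mu)^{3/5}\le600\mu^{3/5}$. ∎

We can now prove the main result.

**Theorem 4.8.** *There are absolute constants $c,K>0$ such that, for all $s\ge0$ and $\kappa\ge2$,*

$$c\,\kappa^{-a(s)}\le1-\inf\bar\rho\le1-\inf\rho\le K\kappa^{-a(s)},\qquad a(s)=\begin{cases}1,&s\le1,\\ 3/5,&s=2,\\ 1/2,&s\ge3.\end{cases}$$

*The infima are over all constant $\theta_1,\dots,\theta_s\in\mathbb R$ and $\eta>0$. If $s=2$ and the infima are restricted to $\theta_2\le0$, the same bounds hold with exponent $1$.*

*Proof.* We first show that the rates are attained. For $s\ge2$, use Theorem 4.3 and $\operatorname{dist}^2(x_t,\Omega)\le2\kappa\Phi_t$. For exponent $1$, take all $\theta_j=0$ and $h=1$. The proof of (4.2) does not depend on the parameters. At $x=P_\Omega x_t$ it gives

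$$(1+\mu)\operatorname{dist}^2(x_{t+1},\Omega)\le\operatorname{dist}^2(x_t,\Omega).$$

The matching bounds for $s\le2$ follow from Theorem 4.7.

The matching bound for $s\ge3$ is classical (see [22]), and we recall the argument. Let $\rho<\rho'<1$. By Lemma 4.5, the rational function

$$\varphi(\xi)=\frac{-h\xi}{(1-\xi)N(\xi)}$$

omits the segment $[1,\kappa]$ on the disc $|\xi|<1/\rho'$. Also $\varphi(0)=0$ and $\varphi(1)=\infty$. Hence $\Psi=\sqrt{(\varphi-\kappa)/(\varphi-1)}$ maps this disc holomorphically into the right half-plane, with $\Psi(0)=\sqrt\kappa$ and $\Psi(1)=1$. Schwarz's lemma, applied to $(\Psi-\sqrt\kappa)/(\Psi+\sqrt\kappa)$, gives $\rho'\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Thus $1-\rho\le2\kappa^{-1/2}$. ∎

## 5. Applications and Sensitivity Analysis

### 5.1. The multiple-set split feasibility problem

Given finitely many closed convex sets $\mathcal C_i$ and $\mathcal Q_j$, this problem asks for $x\in\bigcap_i\mathcal C_i$ with $Ax\in\bigcap_j\mathcal Q_j$. Take $g=0$ and the proximity function of [6] with unit weights,

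$$f(x)=\tfrac12\sum_{i=1}^{n_1}\operatorname{dist}^2(x,\mathcal C_i)+\tfrac12\sum_{j=1}^{n_2}\operatorname{dist}^2(Ax,\mathcal Q_j),\qquad L=n_1+n_2\|A\|^2.$$

If the problem is consistent, Theorem 4.4 gives $f(x_t)=O(t^{-5/3})$ with two inertial terms and $f(x_t)=O(t^{-2})$ with three, for runs from rest. If the sets are also polyhedral, Hoffman's error bound [11] gives quadratic growth for some $\mu>0$, and Theorem 4.3 applies.

### 5.2. Sensitivity to the second inertial coefficient

The effect of $\delta$ on Algorithm 1 is examined numerically in [1]. For (1.2), it can be determined up to constants in the range where acceleration occurs.

**Corollary 5.1.** *Let $s=2$, and fix $\delta=\theta_2$ with $1/\kappa\le1-\delta\le1/16$. Then the suprema of $1-\rho$ and of $1-\bar\rho$ over $\theta_1$ and $\eta$ are both within absolute constant factors of*

$$\min\Big\{\sqrt{\frac{1-\delta}\kappa},\ \frac1{\kappa(1-\delta)^2}\Big\}.$$

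*Proof.* The upper bound is given by (4.14) and (4.15). For the lower bound, take $h=(1-\delta)/2$ and $\gamma=\max\{64h^3,\frac1{16}\sqrt{h/\kappa}\}$. Assumption 3.1(a) holds because $\frac1{2\kappa}\le h\le\frac1{32}$. Theorem 4.3 then applies with $\Lambda\le17\sqrt{\kappa/h}+64h^2\kappa$. ∎

The two terms balance when $1-\delta$ has order $\kappa^{-1/5}$. The choice (3.1)(a) accordingly places almost all of its inertia on the older difference $x_{t-1}-x_{t-2}$.

### 5.3. The LASSO problem

Let $f(x)=\frac12\|Ax-b\|^2$, and let $g$ be the indicator function of $\mathcal C=\{x:\|x\|_1\le R\}$. The data may be noisy, and $A$ may have a kernel. If $y^*$ is the projection of $b$ onto $A\mathcal C$, then $\Omega=\{x\in\mathcal C:Ax=y^*\}$ and $\Phi(x)\ge\frac12\|Ax-y^*\|^2$ on $\mathcal C$.

Hoffman's bound [11] provides a constant $H_0$ with $\operatorname{dist}(x,\Omega)\le H_0\|Ax-y^*\|$ on $\mathcal C$. Thus Theorem 4.3 applies with $\kappa=\max\{2,H_0^2\|A\|^2\}$, provided the projection onto $\mathcal C$ is exact. Theorem 4.4 applies without knowledge of $H_0$.

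## 6. Conclusion

For the inertial CQ method in Polyak's form with constant parameters, the number of inertial terms determines the order of complexity. A second term lowers it from $\kappa$ to $\kappa^{3/5}$, a third lowers it to $\kappa^{1/2}$, and further terms cannot lower it again.

The proposed parameters require $L$, and the linear rates also require $\mu$. The lower bounds concern constant parameters only. In particular, we do not claim that $t^{-5/3}$ is optimal among time-varying two-step schemes. That question, and the effect of self-adaptive step sizes, remain open.
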